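\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Koc}{K^{\mathrm{oc}}}

\title{The worst-case exponent of black-box solvers for linear parabolic optimal control problems with an end-time target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract.}
We determine how the worst-case number of forward and backward sweeps needed for a linear parabolic control problem with an end-time target grows as the control cost $\lambda$ tends to zero. The setting is the implicit Euler scheme with uniform steps $\tau\le\lambda$ on a fixed Galerkin space, with symmetric positive semidefinite spatial operators. We admit every deterministic method that accesses these operators one at a time, by a dimension-independent number of products, shifted solves or other matrix functions. Without further assumptions, order $\lambda^{-1/2}$ sweeps per digit are necessary. Thus no all-at-once preconditioner of this kind improves on the order that Blank's estimate gives for the reduced problem. If the operators at different times are spectrally equivalent with ratio $\kappa$, the worst-case number is $\lambda^{-\theta+o(1)}$, where $\theta=\max\{0,\frac12-2\sqrt\kappa/(\sqrt\kappa-1)^2\}$. One explicit preconditioner attains this exponent for every $\kappa$. The hard instances for finite $\kappa$ are Galerkin discretizations, on specially constructed spaces, of a uniformly parabolic scalar equation in one dimension.

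\section{Introduction}

Iterative solvers for parabolic optimal control problems spend most of their time in sweeps through the time steps. Ideally the number of sweeps depends neither on the discretization nor on the control cost $\lambda$. For distributed control of the heat equation with a target on the whole time interval, preconditioners with this property are known \cite{PSW}.

Less is known for a target at the end time $T$. Blank \cite{Blank} allows bounded time-dependent coefficients and degenerate diffusion, and encloses the spectrum of the reduced Hessian in a mesh independent interval. For a nonnegative reaction coefficient this gives $O(\sqrt{1+T/\lambda})$ CG iterations per digit. For the all-at-once system she derives from \cite{GS} a preconditioner whose spectrum remains favourable as $\lambda\to0$, provided that one block $W$ is inverted exactly. With the approximation of $W$ used in her experiments, the iteration numbers grow as $\lambda$ decreases. She leaves open what a better approximation could achieve and which formulation is more efficient.

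The robust preconditioners for limited observation in \cite{MNN,BSZ} contain a block of the same kind as $W$. In \cite{MST} such a block is treated by means of a tensor product structure. The time-parallel preconditioner for terminal costs in \cite{BSM} is analysed for a constant operator, and it deteriorates for slow modes and small $\lambda$.

Lower bounds for iterative methods go back to Nemirovski and Yudin \cite{NY}, see also \cite{Nesterov}. These bounds concern methods that only multiply by the Hessian, so they do not restrict preconditioning. The closest result known to us is that of Arjevani and Shamir \cite{AS}. They split a tridiagonal quadratic form between two machines and bound the number of communication rounds from below. We use their splitting, with early and late times in place of the machines. Their local forms can be chosen freely, whereas ours have to be generated by a parabolic evolution. We know of no earlier lower bound for preconditioned solvers of the end-time problem.

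\medskip
Here we consider deterministic black-box methods, which may apply any function of any single spatial operator $A_n\ge0$. The Galerkin space is fixed and the time steps are uniform with $\tau\le\lambda$. If $L\le A_n\le\kappa L$ for some operator $L$, we show that the worst-case number of sweeps per digit is $(T/\lambda)^{\theta(\kappa)+o(1)}$, where
\begin{equation}\label{theta}
\theta(\kappa):=\max\Big\{0,\ \frac12-\frac{2\sqrt\kappa}{(\sqrt\kappa-1)^2}\Big\},\qquad \theta(\infty):=\frac12 .
\end{equation}
The exponent is positive precisely for $\kappa>\kappa_*:=17+12\sqrt2\approx33.97$. For example, $\theta(100)\approx0.25$ and $\theta(10^4)\approx0.48$. Spectral equivalence with any finite ratio is enough for robust time-parallel solution of the state equation \cite{NS}. For robustness of the control problem in $\lambda$, the size of the ratio is decisive.

Section 2 specifies the problem and the admissible methods. Section 3 reduces lower bounds to the construction of four small control problems and settles the case $\kappa=\infty$. Section 4 treats finite $\kappa$, using a solution that moves to ever higher frequencies while losing little energy. Such transport underlies Miller's counterexample to backward uniqueness \cite{Miller}. Choosing a self-similar solution first and the coefficients afterwards is also an established device \cite{Mooney,AEK}. We need the best rate for a given $\kappa$, and a way to couple many such solutions. Section 5 shows by a matching preconditioner that the resulting exponent cannot be raised.

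\section{Problem formulation and admissible methods}

We minimize $\frac12\|y(T)-y_\Omega\|^2+\frac\lambda2\int_0^T\|u\|^2dt$ subject to
\begin{equation}\label{pde}
\partial_ty-\operatorname{div}(\alpha\nabla y)+cy=u,\qquad y(0)=0,
\end{equation}
with homogeneous Neumann conditions and bounded coefficients $\alpha,c\ge0$. Norms are those of $L^2(\Omega)$. A nonzero initial value can be absorbed into $y_\Omega$ by one forward solve.

Let $\tau=T/N$ and let $H\subset H^1(\Omega)$ be a finite dimensional space with the $L^2$ scalar product. Define $A_n$ on $H$ by $(A_nv,\varphi)=(\alpha_n\nabla v,\nabla\varphi)+(c_nv,\varphi)$, where $\alpha_n,c_n$ are the coefficients on the $n$-th step. The implicit Euler scheme assigns to a trajectory $y=(y_1,\dots,y_N)\in H^N$ the control
\[
u_n=\tfrac1\tau(y_n-y_{n-1})+A_ny_n,\qquad y_0=0 .
\]
We study the positive definite form
\[
w(y):=\sum_{n=1}^N\tau\|u_n\|^2+\frac1\lambda\|y_N\|^2
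\]
and the minimizer $y^*$ of $w(y)-2\sum_n(f_n,y_n)$ for given $f\in H^N$. The control problem is the case $f=(0,\dots,0,y_\Omega/\lambda)$. There the cost of $y$ exceeds the optimal cost by $\frac\lambda2w(y-y^*)$.

As a function of $u$, the form $\lambda w$ is the reduced Hessian. Its eigenvalues lie in $[\lambda,\lambda+T]$, because $\|y_N\|\le\sum_n\tau\|u_n\|$. As a function of $y$, and with $\lambda/(1+\lambda)$ in place of $\lambda$, it is the block $W$ of \cite{Blank}. Inverting that block requires general right-hand sides $f$.

An \emph{instance} consists of a finite dimensional Euclidean space $H$ and symmetric positive semidefinite operators $L,A_1,\dots,A_N$. For $1<\kappa<\infty$ it belongs to the class $\cC_\kappa$ if
\begin{equation}\label{ratio}
L\le A_n\le\kappa L\qquad(n=1,\dots,N).
\end{equation}
For example, this holds if $c=0$ and $\alpha_*(x)\le\alpha(t,x)\le\kappa\alpha_*(x)$. The class $\cC_\infty$ consists of all positive semidefinite families $A_n$, with the convention $L=0$.

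A \emph{method} receives $T,\lambda,N,H,L,f$ and a tolerance $\varepsilon\in(0,1)$. It learns about the $A_n$ only through \emph{queries}
\[
(n,g,v)\longmapsto g(A_n)v,\qquad g:[0,\infty)\to\mathbb R\ \text{arbitrary},\quad v\in H .
\]
Between queries it may carry out any deterministic computation. The number of queries must be bounded in terms of $\kappa,T,\lambda,N,\varepsilon$, since otherwise all matrices could simply be read off. A \emph{double sweep} is a run of consecutive queries whose indices $n$ are first nondecreasing and then nonincreasing. We say that a method is of \emph{Krylov type} if each query vector and each block of the output lies in the smallest $L$-invariant subspace containing the blocks of $f$ and the earlier answers.

Both solvers in \cite{Blank} are of Krylov type and use a fixed number of double sweeps per iteration. The definition also admits preconditioners with arbitrary scalar shifts, weights and transforms in time. A method that returns a control yields a trajectory after one more sweep.

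Let $K_\kappa(\varepsilon)$ be the least $k$ for which some method returns, within $k$ double sweeps, a trajectory with
\[
w(y-y^*)\le\varepsilon^2w(y^*)
\]
for every instance in $\cC_\kappa$ and every $f$. Let $\Koc_\kappa(\varepsilon)\le K_\kappa(\varepsilon)$ be the same number when only the right-hand sides of the control problem are admitted. Both numbers also depend on $T,\lambda,N$.

We close this section with an algebraic description of \eqref{ratio}. For $L>0$ put $(v,\varphi)_-:=(L^{-1}v,\varphi)$ and
\[
Q(y,d):=\|d+\sqrt\kappa Ly\|_-^2-(\sqrt\kappa+1)^2(d,y).
\]
Part (a) of the next lemma is a standard form of the Kantorovich inequality. Part (b) is the symmetric rank-one update.

\begin{lemma}\label{kant}
Let $L>0$.
\begin{itemize}
\item[(a)] If $L\le A\le\kappa L$, then $Q(y,Ay)\le0$ for all $y$.
\item[(b)] If $Q(y,d)<0$ and $r:=d-Ly$, then $A:=L+rr^T/(r,y)$ satisfies $Ay=d$ and $L\le A\le\kappa L$.
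\end{itemize}
\end{lemma}
\begin{proof}
Expanding gives $Q(y,d)=\|r\|_-^2-(\kappa-1)(r,y)$. For (a), the operator $B=L^{-1/2}(A-L)L^{-1/2}$ satisfies $B^2\le(\kappa-1)B$, and we test this with $L^{1/2}y$. In (b) we have $(r,y)>0$ and $rr^T\le\|r\|_-^2L\le(\kappa-1)(r,y)L$.
\end{proof}

We write $m_\kappa:=(\sqrt\kappa+1)^2/(\sqrt\kappa-1)^2$. Then $\theta(\kappa)=\max\{0,1-m_\kappa/2\}$, and
\begin{equation}\label{sign}
(m-1)(\sqrt\kappa+1)^2-4m\sqrt\kappa=(\sqrt\kappa-1)^2(m-m_\kappa).
\end{equation}

\section{Lower bounds from chains of small problems}

Fix an index $1\le n_*<N$ and a number $\ell\ge0$. An \emph{element} is an instance together with a unit vector $p$, its \emph{port}, such that $Lp=\ell p$. We use two kinds of elements.
\begin{itemize}
\item In an \emph{early} element, $A_n=L$ for $n>n_*$. From its form $w$ we delete the terms $\tau(u_n,p)^2$ with $n>n_*$ and the term $(y_N,p)^2/\lambda$.
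\item In a \emph{late} element, $A_n=L$ for $n\le n_*$. From its form $w$ we delete the terms $\tau(u_n,p)^2$ with $n\le n_*$.
\end{itemize}
The \emph{cost} of an element is the minimum of the remaining form under the constraint $(y_{n_*},p)=1$. The \emph{trivial} element of either kind has $H=\mathbb Rp$ and $A_n=\ell$ for all $n$.

Take early elements $\cE^\pm$ and late elements $\cL^\pm$ in $\cC_\kappa$, and an even number $M\ge4$. In $\mathbb R^M$ put $p_j^\pm=(e_j\pm e_{j+1})/\sqrt2$ for $1\le j<M$. To \emph{attach} an element at a unit vector of $\mathbb R^M$, we identify its port with this vector and add the orthogonal complement of the port as a new orthogonal summand. We attach
\begin{itemize}
\item a copy of $\cE^\pm$ at $p_j^\pm$ for every even $j$, and copies of $\cE^+$ at $e_1$ and $e_M$,
\item a copy of $\cL^\pm$ at $p_j^\pm$ for every odd $j$.
\end{itemize}
On the resulting space, $L$ equals $\ell I$ on $\mathbb R^M$ and is inherited on the new summands. The operator $A_n-L$ is the sum of the corresponding operators of all copies. We call this instance a \emph{chain}. The early ports form an orthonormal basis of $\mathbb R^M$, and so do the late ports. For each $n$ only copies of one kind contribute to $A_n-L$, and these are mutually orthogonal. Hence the chain belongs to $\cC_\kappa$.

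The form $w$ of the chain is the sum of the truncated forms of all copies. These share no variables except the component $x\in\mathbb R^M$ of $y_{n_*}$. Minimizing over all other variables therefore gives
\begin{equation}\label{schur}
\min\{w(y): x\text{ given}\}=x^TSx:=\gamma|x|^2+\sum_{j=1}^{M-1}b_j(x_j-x_{j+1})^2,
\end{equation}
where
\[
\gamma=\cost\cE^++\cost\cL^+,\qquad
2b_j=\begin{cases}\cost\cE^--\cost\cE^+,&j\text{ even},\\ \cost\cL^--\cost\cL^+,&j\text{ odd}.\end{cases}
\]
Let $b:=\min_jb_j$. If $b$ is much larger than $\gamma$, then the entries of $S^{-1}$ decay slowly.

\begin{lemma}\label{green}
Let $b\ge400\gamma$, $q:=1-10\sqrt{\gamma/b}$ and $G:=S^{-1}$. Then $G_{jj}\ge1/(10\sqrt{\gamma b})$ for all $j$, and $G_{1M}^2/G_{MM}\ge q^{M-1}G_{11}$.
\end{lemma}
\begin{proof}
Choose a parity for which $b_i=b$, and call the edges $(i,i+1)$ of that parity weak. Let $r=\lceil\sqrt{b/\gamma}\,\rceil$ and $x_i=\max\{0,1-n(i)/r\}$, where $n(i)$ counts the weak edges between $i$ and $j$. Then $x_j=1$ and $x^TSx\le4r\gamma+2b/r\le10\sqrt{\gamma b}$. The first claim follows from $v^TGv=\max_x(v^Tx)^2/x^TSx$.

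The same formula and \eqref{schur} give
\[
G_{jj}-\frac{G_{j,j+1}^2}{G_{j+1,j+1}}=\min_t\,(e_j-te_{j+1})^TG(e_j-te_{j+1})\le\frac1b ,
\]
where we took $t=1$. Hence $G_{j,j+1}^2\ge qG_{jj}G_{j+1,j+1}$. Columns $j$ and $j+1$ of $G$ both satisfy the first $j-1$ equations of the tridiagonal system $Sx=0$. Their first $j$ entries are therefore proportional, that is, $G_{1,j+1}G_{jj}=G_{1j}G_{j,j+1}$. Consequently $G_{1,j+1}^2/G_{j+1,j+1}\ge qG_{1j}^2/G_{jj}$, and induction completes the proof.
\end{proof}

\begin{theorem}\label{chain}
If $\cC_\kappa$ contains elements $\cE^\pm,\cL^\pm$ with $b\ge400\gamma$, then
\[
K_\kappa(\varepsilon)+2\ge\tfrac1{40}\sqrt{b/\gamma}\,\log(1/\varepsilon)\qquad\text{for all }\varepsilon\in(0,1).
\]
The same bound holds for $\Koc_\kappa(\varepsilon)$ if $\varepsilon$ is sufficiently small, depending on the elements and on $T,\lambda,N$. For methods of Krylov type the hard instance is a chain. For general methods it is a chain after padding and an orthogonal transformation.
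\end{theorem}
\begin{proof}
Consider a method with $k$ double sweeps and the chain with $M=2k+4$. Let $H^{(j)}$ be spanned by $e_1,\dots,e_j$ and by all copies whose port lies in $\operatorname{span}\{e_1,\dots,e_j\}$. This space is $L$-invariant. For odd $j$, each early copy is contained in $H^{(j)}$ or orthogonal to it, so $H^{(j)}$ is invariant under all $A_n$ with $n\le n_*$. In the same way, for even $j$ it is invariant under all $A_n$ with $n>n_*$.

The blocks of $f$ will lie in $H^{(3)}$. A double sweep consists of early, then late, then early queries. By induction, all vectors of a Krylov type method lie in $H^{(2i+3)}$ after $i$ double sweeps. Its output therefore satisfies $x_M=0$.

For a general method we use a resisting oracle as in \cite{NY}. For each eigenvalue of $L$ we add an orthonormal list of new eigenvectors, on which $A_n=L$. Each list has as many vectors as the maximal number of queries plus $N$. Let $Z_i$ be spanned by the first $i$ vectors of all lists. We answer queries for the operators $OA_nO^T$, where $O$ is orthogonal, commutes with $L$, and is initially the identity. We also maintain a space $X=H^{(j)}\oplus Z_i$, initially $H^{(3)}$, such that $OX$ contains the blocks of $f$ and all previous query vectors and answers.

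Given a new query vector $v$, write $O^Tv=v'+v''$ with $v'\in X$ and $v''\perp X$. Since $X$ is $L$-invariant, the component of $v''$ in each eigenspace of $L$ is orthogonal to $X$. Using one reflection in each eigenspace, we find an orthogonal $R$ that commutes with $L$, fixes $X$ pointwise and satisfies $R^Tv''\in Z_{i+1}$. Replacing $O$ by $OR$ changes neither $O^Tf$ nor any previous answer. Now increase $i$ by one, and increase $j$ by one if its parity does not match the query. The new space $X$ contains $O^Tv$ and is invariant under the queried $A_n$, so $OX$ contains the answer. The $N$ output blocks are treated in the same way, without changing $j$. The whole run is then a run on the final instance. After transforming back with $O^T$ we again have $x_M=0$.

In both cases \eqref{schur} yields
\[
w(y-y^*)\ge(x-x^*)^TS(x-x^*)\ge(x_M^*)^2/G_{MM}.
\]
Take $f_{n_*}=e_1$ and $f_n=0$ otherwise. Then $x^*=Ge_1$ and $w(y^*)=G_{11}$, so Lemma \ref{green} gives $\varepsilon^2\ge q^{2k+3}$.

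For the control problem, let $z$ be the minimizing trajectory of the copy of $\cL^+$ at $p_1^+$. Its end value is nonzero. Otherwise the adjoint state, and hence the control, would vanish for $n>n_*$, which would force $z_{n_*}=0$. Take $y_\Omega=z_N$ and put $\nu=\|z_N\|^2/\lambda$. On the minimizer in \eqref{schur} the right-hand side has the value $\nu\,x^Tp_1^+$. This minimizer is $w$-orthogonal to all trajectories with $x=0$, so $x^*=\nu Gp_1^+$. Since $S$ is an M-matrix, $G$ has nonnegative entries, and $x_M^*\ge\nu G_{1M}/\sqrt2$. Moreover $w(y^*)=(y_\Omega,y_N^*)/\lambda\le\sqrt{\nu w(y^*)}$, so $w(y^*)\le\nu$. Lemma \ref{green} now gives $\varepsilon^2\ge\varepsilon_0q^{2k+3}$, where $\varepsilon_0=\nu/(20\sqrt{\gamma b})$ does not depend on $k$.

Thus $q^{2k+3}\le\varepsilon$ in the first case, and also in the second case if $\varepsilon\le\varepsilon_0$. Since $q\ge\frac12$, we have $\log(1/q)\le20\sqrt{\gamma/b}$, and the assertion follows.
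\end{proof}

To estimate costs we use one elementary inequality. A scalar trajectory with $A_n=\mu\ge0$ for $n\le n_*$ satisfies
\begin{equation}\label{reach}
\sum_{n\le n_*}\tau u_n^2\ge4\mu\sum_{n\le n_*}(y_n-y_{n-1})y_n\ge2\mu y_{n_*}^2 .
\end{equation}

\begin{corollary}\label{degenerate}
If $\lambda+\tau\le10^{-3}T$, then for all $\varepsilon\in(0,1)$
\[
K_\infty(\varepsilon)+2\ge\frac1{60}\sqrt{\frac T{\lambda+\tau}}\,\log\frac1\varepsilon .
\]
The same bound holds for $\Koc_\infty(\varepsilon)$ if $\varepsilon\le\varepsilon_0(T,\lambda,N)$.
\end{corollary}
\begin{proof}
Let $n_*=N-1$ and $\ell=0$. Take $\cE^+$ and $\cL^-$ trivial, with costs $1/(T-\tau)$ and $1/(\lambda+\tau)$. Take $\cE^-$ and $\cL^+$ one-dimensional, with $A_n=\mu$ for $n<N$ and for $n=N$, respectively. By \eqref{reach}, $\cost\cE^-\ge2\mu$. The uncontrolled trajectory shows $\cost\cL^+\le\lambda^{-1}(1+\tau\mu)^{-2}$. Hence $b/\gamma\to(T-\tau)/(2(\lambda+\tau))$ as $\mu\to\infty$. For large $\mu$ we get $b/\gamma\ge\frac49T/(\lambda+\tau)>400$, and Theorem \ref{chain} applies.
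\end{proof}

For $\tau\le\lambda$ this matches the bound for CG on the reduced problem up to a constant factor.

The chain in this proof is a familiar discretization. Reverse the sign of $e_j$ for $j\equiv2,3\pmod4$. The result is \eqref{pde} on $(0,1)$ with $c=0$, discretized by mass-lumped linear elements of width $h=1/(M+1)$. For $1\le j<M$, the coefficient $\alpha$ equals $\mu h^2/2$ on $(jh,(j+1)h)$ if $j$ is even and $n<N$, or if $j$ is odd and $n=N$. It vanishes elsewhere, and the two boundary nodes decouple.

\section{Lower bounds for spectrally equivalent operators}

In the previous example a mode is undamped for a long time and then strongly damped. Condition \eqref{ratio} excludes this. Instead we let a solution travel from eigenvalues of order $1/T$ to eigenvalues of order $1/\lambda$.

Let $\kappa_*<\kappa<\infty$ and fix $m\in(m_\kappa,2)$. In this section $C$ denotes positive constants that depend only on $\kappa$ and $m$. Given $\ell>0$, $\varrho>1$ and a profile $\phi\in C_c^\infty(0,\infty)$, take orthonormal vectors $\chi_i$ with $L\chi_i=\ell\varrho^i\chi_i$ and put
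\[
\xi(s):=\sum_{i\in\mathbb Z}\varrho^{-i(m-1)/2}\,\phi(s\ell\varrho^i)\,\chi_i,\qquad s>0 .
\]
The variable $s$ runs backward in time, and the sum is finite for each $s$.

\begin{lemma}\label{cascade}
There are $\varrho>1$, $\eta_0\in(0,1]$ and a profile $\phi$ with $\phi(1)=1$, depending only on $\kappa$ and $m$, such that $\|\xi(s)\|^2\le C(s\ell)^{m-1}$ and
\[
Q\Big(\xi(s),\frac{\xi(s+\tau)-\xi(s)}\tau\Big)<0\qquad\text{whenever }0<\tau\le\eta_0s .
\]
\end{lemma}
\begin{proof}
Put $\phi_\eta(x)=(\phi(x+\eta x)-\phi(x))/(\eta x)$ for $\eta>0$, put $\phi_0=\phi'$, and let
\[
\Psi_\eta=(\phi_\eta+\sqrt\kappa\,\phi)^2-(\sqrt\kappa+1)^2\phi_\eta\phi .
\]
Consider first $\phi(x)=x^me^{-\sqrt\kappa x}$, which satisfies $\phi'+\sqrt\kappa\phi=m\phi/x$. Integration by parts and \eqref{sign} give
\[
\int_0^\infty x^{1-m}\Psi_0\,dx=\Big(2m\sqrt\kappa-\frac{m-1}2(\sqrt\kappa+1)^2\Big)\int_0^\infty x^me^{-2\sqrt\kappa x}dx<0 .
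\]
A smooth cutoff on $[\delta,2\delta]$ changes the left-hand side by $O(\delta^m)$. A cutoff far out changes it by an exponentially small amount. After scaling we obtain $\phi\in C_c^\infty(0,\infty)$ with $\phi(1)=1$ for which the integral is still negative.

With $x_i=s\ell\varrho^i$ and $\eta=\tau/s$, the value of $Q$ in the assertion is
\[
(s\ell)^{m-1}s^{-1}\sum_ix_i^{2-m}\Psi_\eta(x_i).
\]
The sum, multiplied by $\log\varrho$, is a Riemann sum in the variable $\log x$. As $\eta\to0$ we have $\Psi_\eta\to\Psi_0$ uniformly, with supports in a fixed compact subset of $(0,\infty)$. So the Riemann sum tends to the negative integral above as $(\varrho,\eta)\to(1,0)$, uniformly in $s\ell$. We fix $\varrho$ and $\eta_0$ accordingly. Finally $\|\xi(s)\|^2=(s\ell)^{m-1}\sum_ix_i^{1-m}\phi(x_i)^2$, and this sum has a bounded number of bounded terms.
\end{proof}

\begin{theorem}\label{lower}
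Let $\kappa_*<\kappa<\infty$ and $0<\theta<\theta(\kappa)$. There is $\lambda_0>0$, depending only on $\kappa$ and $\theta$, such that for $\tau\le\lambda\le\lambda_0T$ and all $\varepsilon\in(0,1)$
\[
K_\kappa(\varepsilon)+2\ge(T/\lambda)^\theta\log(1/\varepsilon).
\]
The same bound holds for $\Koc_\kappa(\varepsilon)$ if $\varepsilon\le\varepsilon_0(\kappa,\theta,T,\lambda,N)$.
\end{theorem}
\begin{proof}
Rescaling time, we may assume $T=1$. Choose $m>m_\kappa$ with $1-m/2>\theta$. Apply Lemma \ref{cascade}, and let $\operatorname{supp}\phi\subset[a,1/a]$. Put $\ell=\eta_0/\lambda$. For small $\lambda$ we can choose $n_*$ such that $\Delta:=(N-n_*)\tau$ satisfies
\[
\log(1/\lambda)\le a\ell\Delta\le2\log(1/\lambda),\qquad \lambda\le1/\ell\le\Delta\le\tfrac12 .
\]
Since $\tau a\ell\le1$, we have
\begin{equation}\label{decay}
(1+\tau\mu)^{-2(N-n_*)}\le e^{-a\ell\Delta}\le\lambda\qquad\text{for all }\mu\ge a\ell .
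\end{equation}
Take $\cE^-$ and $\cL^+$ trivial. Then \eqref{reach} gives $\cost\cE^-\ge2\ell$, and \eqref{decay} gives $\cost\cL^+\le1$.

\emph{The element $\cE^+$.} Let $\xi_n=\xi(1/\ell+(n_*-n)\tau)$ for $0\le n\le n_*$. The space is spanned by the finitely many $\chi_i$ that occur, and the port is $\chi_0$. Since $\tau\le\eta_0/\ell$, Lemmas \ref{cascade} and \ref{kant}(b) provide operators $A_1,\dots,A_{n_*}$ with \eqref{ratio} and $(I+\tau A_n)\xi_n=\xi_{n-1}$.

For $n\le n_*$ take $y_n=(n/n_*)\xi_n$. Then $y_0=0$, $(y_{n_*},\chi_0)=1$ and $u_n=\xi_{n-1}/(n_*\tau)$. These steps contribute at most $C\ell^{m-1}$ to the cost. For $n>n_*$ we apply no control. The vector $\xi_{n_*}$ has norm at most $C$ and involves only eigenvalues $\ge a\ell$. By \eqref{decay} the terminal term is at most $C$. Hence
\[
\cost\cE^+\le C\lambda^{1-m}.
\]

\emph{The element $\cL^-$.} This element moves part of its port into a mode that survives until the end time. Take $\mathbb R^2$ with port $(1,0)$ and $L=\operatorname{diag}(\ell,1/\Delta)$. For $n>n_*$ let
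\[
A_n=L+gg^T,\qquad g=(\ell^{1/2},-\Delta^{-1/2})^T .
\]
Since $\|g\|_-^2=2$, we have $L\le A_n\le3L\le\kappa L$. The smaller eigenvalue $\mu$ of $A_n$ lies in $(0,2/\Delta]$. Its unit eigenvector $\psi$ satisfies $(2\ell-\mu)\psi_1=\sqrt{\ell/\Delta}\,\psi_2$. Hence $\psi_2^2\le4\ell\Delta\psi_1^2$, and so $\psi_1^2\ge1/(5\ell\Delta)$.

Let $y$ be the minimizing trajectory, with $y_{n_*}=(1,z)$ and cost $\Gamma$. Inequality \eqref{reach} for the second component gives $z^2\le\Delta\Gamma/2$. For $n>n_*$ the numbers $\zeta_n=(y_n,\psi)$ obey $\zeta_{n-1}=(1+\tau\mu)\zeta_n-\tau(u_n,\psi)$. Since $(1+\tau\mu)^{N-n_*}\le e^2$, it follows that
\[
|\zeta_{n_*}|\le e^2\Big(\|y_N\|+\sum_{n>n_*}\tau\|u_n\|\Big)\le e^2\sqrt{(\lambda+\Delta)\Gamma}.
\]
Therefore $|\psi_1|\le|\zeta_{n_*}|+|z|\le C\sqrt{\Delta\Gamma}$, and
\[
\cost\cL^-\ge\frac1{C\ell\Delta^2}\ge\frac1{C\lambda\log^2(1/\lambda)} .
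\]

For small $\lambda$ the four estimates give $b/\gamma\ge\lambda^{m-2}/(C\log^2(1/\lambda))\ge1600\,\lambda^{-2\theta}$. Theorem \ref{chain} completes the proof.
\end{proof}

\subsection{Realization by differential equations}

The instances just constructed are discretizations of uniformly parabolic problems. For the scalar equation \eqref{pde} we need a special Galerkin space and a larger pointwise ratio. For systems, standard finite elements suffice and the ratio is almost preserved.

\begin{theorem}\label{real}
\leavevmode
\begin{itemize}
\item[(a)] Every hard instance of Theorem \ref{lower} is isometric to a Galerkin discretization of \eqref{pde} on $(0,1)$, on a space of continuous piecewise linear functions. Here $c=0$, $\alpha>0$, and $\max\alpha/\min\alpha$ is bounded in terms of $\kappa$ and $\theta$ only.
\item[(b)] Let $\delta>0$. Every such instance is the restriction to an invariant subspace of the linear finite element discretization, on a uniform periodic mesh, of a system $\partial_ty-\partial_x(\alpha\,\partial_xy)=u$ with $2\dim H$ components. The matrix $\alpha(t,x)$ is symmetric, and $\alpha_0I\le\alpha\le(1+\delta)\kappa\alpha_0I$ for a constant $\alpha_0>0$.
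\end{itemize}
\end{theorem}
\begin{proof}
(a) In each copy of $\cE^+$, the rank-one operator $A_n-L$ involves a bounded number of consecutive $\chi_i$. Consider the spans of all runs of this length, together with the copies of $\cL^-$. These subspaces $V$ do not depend on $n$. With $\Pi_V$ the orthogonal projections, they satisfy $\dim V\le\nu$ and $\sum_V\Pi_V\le\nu I$ for some $\nu=\nu(\kappa,\theta)$. Moreover,
\[
L^{-1/2}A_nL^{-1/2}=I+\sum_Vr_{nV}r_{nV}^T,\qquad r_{nV}\in V,\quad\|r_{nV}\|^2\le\kappa .
\]
Padding and the transformation $O$ preserve this structure.

On $V$, the matrices $rr^T+I/(4\nu)$ with $\|r\|^2\le\kappa$ form a compact subset of the open positive definite cone. So they lie in the convex hull of finitely many positive definite matrices $X_i$. Choose $\eta\in(0,1]$, depending only on $\nu$ and $\kappa$, with $\eta\sum_iX_i\le I/(4\nu)$. Then
\[
rr^T=\sum_i(t_i+\eta)X_i-\Big(\frac I{4\nu}+\eta\sum_iX_i\Big),\qquad t_i\in[0,1].
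\]
Summing over $V$ gives $A_n=B_0+\sum_{k\ge1}a_{nk}B_k$, with $a_{nk}\in[\eta,2]$ and fixed operators $B_0\ge L/2$ and $B_k\ge0$.

Take $\rho>0$ such that $I-\rho\sum_{k\ge1}B_k$ is positive definite. Diagonalize this operator and $B_0$ simultaneously by congruence, and split the other $B_k$ into rank-one terms. We obtain vectors $g_j$ and numbers $\rho_j>0$, $\alpha_{nj}\in[\eta,2]$ with
\[
I=\sum_j\rho_jg_jg_j^T,\qquad A_n=\sum_j\alpha_{nj}g_jg_j^T .
\]
Divide $(0,1)$ into intervals $\Omega_j$. For large $R$ there are hat functions $\psi_j$ supported in $\Omega_j$ with $\int\psi_j^2=\rho_j$ and $\int(\psi_j')^2=R$. The map $v\mapsto\sum_j(g_j,v)\psi_j$ is an isometry into $L^2(0,1)$. On its range, the coefficient that equals $\alpha_{nj}/R$ on $\Omega_j$ has the Galerkin operator $A_n$.

(b) We use complex functions and identify $\mathbb C$ with $\mathbb R^2$ at the end. Let $\psi_k$ be the $L^2$-normalized nodal interpolant of $e^{2\pi\mathrm ikx}$. It is an eigenfunction of the discrete operator $-\partial_x^2$ with an eigenvalue $\mu_k$, and $|\psi_k'|^2=\mu_k$ almost everywhere. Under mesh refinement $\mu_k\to4\pi^2k^2$. For small $\alpha_0$ and a fine mesh, each eigenvalue $\sigma$ of $L$ therefore has an index $k(\sigma)$ with $\alpha_0\le\sigma/\mu_{k(\sigma)}\le(1+\delta)\alpha_0$.

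Let $\Phi(x)$ act on the eigenspace of $\sigma$ as multiplication by $\psi_{k(\sigma)}(x)$, and put $\alpha_n=(\Phi')^{-*}A_n(\Phi')^{-1}$. The bounds on $\alpha$ follow from \eqref{ratio}. The map $v\mapsto\Phi v$ is an isometry. We have $\alpha_n\Phi'v=\Phi'D^{-1}A_nv$, where $D=(\Phi')^*\Phi'$ is the constant matrix with the eigenvalues $\mu_{k(\sigma)}$. Hence the finite element operator maps $\Phi v$ to $\Phi A_nv$.
\end{proof}

In (b) the discrete Laplacian acts on the invariant subspace as a function of $L$. So the lower bound for Krylov type methods applies to these systems, with $\alpha_0$ times the discrete operator $-\partial_x^2$ as reference operator.

\section{A preconditioner attaining the exponent}

Let $s_n:=\lambda+(N-n)\tau$. If all $A_n$ vanish, then $1/s_n$ solves the Riccati recursion of the control problem. We use this scalar solution for arbitrary $A_n$. The same idea appears in the simulation of conditioned diffusions, where the drift of the Brownian bridge is added to a general equation \cite{DH}. With $\vartheta_n=1$ for $n<N$ and $\vartheta_N=\sqrt{\lambda/(\lambda+\tau)}$, define
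\[
\widehat w(y):=\sum_{n=1}^N\frac{s_ns_{n-1}}\tau\Big\|(I+\vartheta_n\tau A_n)\frac{y_n}{s_n}-\frac{y_{n-1}}{s_{n-1}}\Big\|^2 .
\]
This form is given by a block bidiagonal factor, so it is inverted by one backward and one forward substitution. Neither $L$ nor $\kappa$ enters.

The comparison with $w$ rests on a weighted bound for the dissipation. We write
\[
d_n:=A_ny_n,\qquad v_n:=y_n+\tau d_n=y_{n-1}+\tau u_n,
\]
\[
\delta_n:=\|v_n\|^2-\|y_n\|^2=2\tau(d_n,y_n)+\tau^2\|d_n\|^2\ge0 .
\]
We call $m$ \emph{admissible} if $m=1$, or if $\kappa<\infty$, $1<m\le2$ and $m<m_\kappa$. The proof below completes a square, as in the usual proofs of Hardy's inequality.

\begin{lemma}\label{hardy}
For admissible $m$ there is $C=C(\kappa,m)$ such that for all $T,\lambda,N$, all instances in $\cC_\kappa$ and all trajectories
\[
\sum_{n=1}^N\frac{\delta_n}{s_{n-1}}\le C\Big(1+\frac T{\lambda+\tau}\Big)^{2-m}w(y).
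\]
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{energy}
\|v_n\|^2-\|y_{n-1}\|^2\le2\tau\|u_n\|\|v_n\|
\end{equation}
and $\|v_n\|\le\sum_{j\le n}\tau\|u_j\|$. Hence $\sum_n\delta_n\le2Tw(y)$, which settles the case $m=1$.

Let $m>1$. We may assume $L>0$, by adding a multiple of $I$ to $L$ and to all $A_n$ and letting it tend to zero. By \eqref{sign} there is $\omega\in(0,1]$ with
\[
\Lambda:=\frac{(\sqrt\kappa+1)^2}{4m\sqrt\kappa}(1+\omega)^3+\omega<\frac1{m-1}.
\]
Put $\sigma_n=s_n+\tau/\omega$. Then $\tau\le\omega\sigma_n$, $s_{n-1}\le\sigma_n\le s_{n-1}/\omega$, and
\begin{equation}\label{weights}
\tfrac14(m-1)\tau\sigma_n^{-m}\le\sigma_n^{1-m}-\sigma_{n-1}^{1-m}\le(m-1)\tau\sigma_n^{-m}.
\end{equation}
Let $Y_n=\tau\sum_{j>n}d_j$ and $z_n=y_n-Y_n$. Then $Y_{n-1}=v_n-z_n$, $z_{n-1}=z_n-\tau u_n$ and $z_N=y_N$. With sums over $n=1,\dots,N$, set
\begin{align*}
D&=\sum\sigma_n^{1-m}\delta_n,& V^2&=\sum\tau\sigma_n^{-m}\|v_n\|^2,\\
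Z^2&=\sum\tau\sigma_n^{-m}\|z_n\|^2,& U^2&=\sum\tau\sigma_n^{2-m}\|u_n\|^2+\sigma_N^{1-m}\|y_N\|^2 .
\end{align*}
Since $y_0=0$, summation by parts with \eqref{energy} and \eqref{weights} gives
\begin{equation}\label{one}
\begin{aligned}
D&\le\sum(\sigma_n^{1-m}-\sigma_{n-1}^{1-m})\|v_n\|^2+\sum\sigma_{n-1}^{1-m}(\|v_n\|^2-\|y_{n-1}\|^2)\\
&\le(m-1)V^2+2UV .
\end{aligned}
\end{equation}
In the same way,
\[
\tfrac14(m-1)Z^2\le\sigma_N^{1-m}\|y_N\|^2+\sum\sigma_{n-1}^{1-m}(\|z_{n-1}\|^2-\|z_n\|^2)\le U^2+2UZ,
\]
so that $Z\le CU$.

Now we use \eqref{ratio}. Define $\beta_n$ by $1-\tau\beta_n=(\sigma_n/\sigma_{n-1})^m$. By the mean value theorem, $0<1/\beta_n\le(1+\omega)^3\sigma_n/m$. Lemma \ref{kant}(a) and $\|d_n+\sqrt\kappa Ly_n-\beta_nY_{n-1}\|_-^2\ge0$ give
\[
(\sqrt\kappa+1)^2(d_n,y_n)\ge2\beta_n(d_n,Y_{n-1})_--\beta_n^2\|Y_{n-1}\|_-^2+2\beta_n\sqrt\kappa\,(y_n,Y_{n-1}).
\]
Multiply by $\tau\sigma_n^{-m}/\beta_n$. Since $2\tau(d_n,Y_{n-1})_-\ge\|Y_{n-1}\|_-^2-\|Y_n\|_-^2$ and $2\tau(d_n,y_n)\le\delta_n$, we obtain
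\[
2\sqrt\kappa\,(\Lambda-\omega)\,\sigma_n^{1-m}\delta_n\ge\sigma_{n-1}^{-m}\|Y_{n-1}\|_-^2-\sigma_n^{-m}\|Y_n\|_-^2+2\sqrt\kappa\,\tau\sigma_n^{-m}(y_n,v_n-z_n).
\]
The first two terms on the right telescope to a nonnegative number, because $Y_N=0$. Furthermore $(y_n,v_n-z_n)\ge\|v_n\|^2-\delta_n-\|v_n\|\|z_n\|$ and $\sum\tau\sigma_n^{-m}\delta_n\le\omega D$. Summation therefore yields
\[
V^2\le\Lambda D+VZ .
\]
Together with \eqref{one} this gives $(1-\Lambda(m-1))V\le2\Lambda U+Z$. Hence $V\le CU$ and $D\le CU^2$. Finally,
\[
\sum\frac{\delta_n}{s_{n-1}}\le\omega^{-1}\sigma_N^{m-2}D\le C\sigma_N^{m-2}U^2\le C(\sigma_0/\sigma_N)^{2-m}w(y),
\]
and $\sigma_0/\sigma_N\le1+T/(\lambda+\tau)$.
\end{proof}

\begin{theorem}\label{upper}
For admissible $m$ there is $C=C(\kappa,m)$ such that for all $T,\lambda,N$ and all instances in $\cC_\kappa$
\[
\tfrac12\,w\le\widehat w\le C\Big(1+\frac T{\lambda+\tau}\Big)^{2-m}w .
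\]
Moreover, $K_\kappa(\varepsilon)\le C(1+T/(\lambda+\tau))^{1-m/2}\log(2/\varepsilon)$.
\end{theorem}
\begin{proof}
Since $s_{n-1}=s_n+\tau$, any two vectors $v,z$ satisfy
\[
\frac{s_ns_{n-1}}\tau\Big\|\frac v{s_n}-\frac z{s_{n-1}}\Big\|^2=\frac{\|v-z\|^2}\tau+\frac{\|v\|^2}{s_n}-\frac{\|z\|^2}{s_{n-1}} .
\]
Summing over $n$, we find
\[
\widehat w(y)=\sum_{n<N}\Big(\tau\|u_n\|^2+\frac{\delta_n}{s_n}\Big)+\tau\|u_N-(1-\vartheta_N)d_N\|^2+\frac1\lambda\|y_N+\vartheta_N\tau d_N\|^2 .
\]
Let $X=\tau^2\|d_N\|^2/(\lambda+\tau)$, so that $X\le\delta_N/s_{N-1}$. From $(1-\vartheta_N)^2\le1-\vartheta_N^2$ we get $\tau\|(1-\vartheta_N)d_N\|^2\le X$. Since $(y_N,d_N)\ge0$, the last term of $\widehat w$ lies between $\|y_N\|^2/\lambda+X$ and twice this number. Also $s_{n-1}\le2s_n$ for $n<N$. It follows that
\[
\tfrac12w(y)\le\widehat w(y)\le2w(y)+4\sum_{n=1}^N\frac{\delta_n}{s_{n-1}},
\]
and Lemma \ref{hardy} gives the first claim. An iteration of CG for $w$ with the preconditioner $\widehat w$ takes $O(N)$ queries and at most three double sweeps. The standard convergence estimate for CG gives the second claim.
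\end{proof}

For $\kappa<\kappa_*$ the value $m=2$ is admissible. For $\kappa_*\le\kappa<\infty$ we let $m$ increase to $m_\kappa$, and for $\kappa=\infty$ we take $m=1$. Combining this with Corollary \ref{degenerate} and Theorem \ref{lower} determines the exponent.

\begin{corollary}
Fix $1<\kappa\le\infty$ and $\varepsilon\in(0,1)$, and let $\theta(\kappa)$ be given by \eqref{theta}. As $\lambda/T\to0$, uniformly in $\tau\le\lambda$, both
\[
1+K_\kappa(\varepsilon)\qquad\text{and}\qquad1+\limsup_{\varepsilon'\to0}\frac{\Koc_\kappa(\varepsilon')}{\log(1/\varepsilon')}
\]
equal $(T/\lambda)^{\theta(\kappa)+o(1)}$. They stay bounded for $\kappa<\kappa_*$, and they are of exact order $\sqrt{T/\lambda}$ for $\kappa=\infty$.
\end{corollary}

\section{Conclusions}

The results show how far the solvers of \cite{Blank} can be improved by deterministic black-box methods when $\tau\le\lambda$. If the spatial operators are only known to be positive semidefinite, CG on the reduced problem already needs the least possible number of sweeps in the worst case, up to a constant factor. No black-box approximation of $W$ changes this. If they are spectrally equivalent with ratio $\kappa$, the exponent can be lowered from $\frac12$ to $\theta(\kappa)$ and no further.

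The lower bounds count sweeps. They do not measure what inexact solves can save within a sweep, which is a further aspect of Blank's question. They also do not cover randomized methods, methods that use the matrix entries, or solves with sums of operators from different time steps.

Two questions remain open. At $\kappa=\kappa_*$ the exponent is zero, but we have not decided whether the number of sweeps stays bounded. For scalar diffusion with pointwise ratio $\kappa$ on standard finite element spaces, Theorem \ref{upper} applies, but the true exponent may be smaller than $\theta(\kappa)$.

\end{document}
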